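\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Interference Channel with an Out-of-Band Relay: Enough Relay Bandwidth Repairs Generic Rational Gains for Four Users but Not for Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real $K$-user Gaussian interference channel is aided by a half-duplex out-of-band relay that by itself carries $r$ degrees of freedom (DoF). The gains are assumed to lie outside an explicit proper algebraic set. The sum DoF is then at most $r+K/2$. Separable coding meets this bound for almost all gains, but for $K\geq3$ it falls short whenever the gains are nonzero rationals. For three or four users and $r\geq K/2$, a non-separable amplify-and-forward scheme is shown to remove this loss. For five or more users no scheme removes it: integer gains bounded by $B$ lose at least $\gamma_K/\log B$ DoF, where $\gamma_K>0$, however large $r$ is. This order in $B$ is the best possible. More generally, for $K\geq5$ and $r\geq K/2$, the bound is met if and only if no row of the channel matrix can be constructed, by sums and intersections, from $K$ planes determined by the cross gains.
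\end{abstract}

\section{Introduction}

Suppose that $K$ links share one band, forming an interference channel (IC), and that their terminals can also reach a half-duplex relay over a second radio. For $K=2$ this is the IC with an out-of-band relay (IC-OBR) of Sahin, Simeone and Erkip \cite{sse,ssej}. They gave conditions under which it is optimal to code \emph{separably}, that is, independently over the IC and the out-of-band relay channel (OBRC). They also gave conditions under which it is optimal for a decode-and-forward (DF) relay to forward interference. Tian and Yener \cite{ty} approximated the symmetric two-user capacity within a constant gap. Here we ask how much \emph{any} non-separable scheme can add for larger $K$, measured in degrees of freedom (DoF).

Two bodies of work bear on this question. The first concerns the \emph{arithmetic of the gains}. Without a relay, the IC has $K/2$ DoF for almost all gains \cite{mot}. Etkin and Ordentlich \cite{eo} proved that it has strictly fewer when $K\geq3$ and all gains are nonzero rationals. This loss is quantified in \cite{wsv,sb}, and conditions for $K/2$ DoF are studied in \cite{sb,gul}. These converses rely on sumset inequalities for independent inputs. They do not carry over to the IC-OBR, because the inputs are dependent once one conditions on the relay's signal.

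The second concerns \emph{rate-limited help outside the band}. The trade-off between DoF and backhaul load for cooperating terminals is studied in \cite{nmc,kmk} for generic gains. Our basic outer bound for even $K$ splits the users into two groups, as in \cite{kmk}. To our knowledge, it was not known whether the loss at rational gains survives the help of an out-of-band relay.

In this paper we show that, for gains outside an algebraic set, the answer changes between four and five users. With three or four users, enough relay bandwidth removes the loss (Proposition 4), so separable coding is strictly suboptimal. With five or more users, the loss stays bounded away from zero for every relay bandwidth and every scheme (Proposition 6). For five or more users and enough relay bandwidth, we also determine exactly which real matrices outside that set suffer a loss (Proposition 5).

The converse replaces sumset inequalities by the ruler constructions of von Staudt, in the matrix form due to von Neumann \cite{vn}. Constructions of this kind have been applied to entropy functions in matroid theory; see, e.g., \cite{ky}.

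\section{System Model}

Source $k$ maps a uniform message $W_k$ to two sequences $X_k$ and $X_{kR}$, for $k=1,\dots,K$. The messages are independent. The received signals are
\begin{align}
Y_k&=\textstyle\sum_j h_{kj}X_j+Z_k,\\
Y_R&=\textstyle\sum_j b_jX_{jR}+Z_R,\\
Y_{Rk}&=c_kX_R+Z_{Rk}.
\end{align}
As in \cite{sse}, these three channels are used $n$, $\eta_{MAC}n$ and $\eta_{BC}n$ times, respectively. The relay computes $X_R$ from $Y_R$, and destination $k$ estimates $W_k$ from $(Y_k,Y_{Rk})$. All noise samples are independent standard Gaussians, and every transmitted sequence has expected energy at most $nP$. The gains are real, constant and known everywhere, with $b_k,c_k\neq0$.

Let $C_\Sigma(P)$ be the sum-capacity per use of the IC, and put
\begin{gather*}
\Lambda=\tfrac12\log P,\qquad r=\min\{\eta_{MAC},\eta_{BC}\},\\
D=\limsup_{P\to\infty}C_\Sigma(P)/\Lambda .
\end{gather*}
Let $D_{IC}$ be the value of $D$ without the relay. The OBRC alone has $r$ DoF, so separable coding attains $D_{IC}+r$. Terms written $O(1)$ may depend on the gains and bandwidths, but not on $P$ or on the code.

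\section{Scenario and Achievable Strategies}
\label{sec:scenario}

We regard row vectors in $\R^K$ as linear forms in the inputs. Destination $k$ wants the coordinate form $e_k$ and hears the row $h_k$ of $H=(h_{kj})$. After decoding, it knows every form in
\begin{equation}
E_k=\operatorname{span}\{e_k,h_k\}
\end{equation}
up to noise. This plane depends only on the cross gains. Write $E_S=\sum_{k\in S}E_k$ and $m=\lfloor K/2\rfloor$.

A subspace is \emph{constructible} if it is given by a finite expression in $E_1,\dots,E_K$, $+$ and $\cap$. The \emph{length} of the expression counts the planes in it, with repetition. For example, $E_1\cap(E_2+E_3)$ has length three. A row $h_k$ is constructible if the line $\R h_k$ is. There are only countably many constructible subspaces.

We call $H$ \emph{regular} if it satisfies those of the following conditions that apply to its size.

\smallskip
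\noindent\textbf{(R1)} Any $m$ of the planes span a space of dimension $2m$, and any $\lceil K/2\rceil$ of them span $\R^K$.
\smallskip

For odd $K$, (R1) makes $\ell_{k,S}=E_k\cap E_S$ a line whenever $|S|=m$ and $k\notin S$.

For even $K$, (R1) gives $\R^K=E_1\oplus\dots\oplus E_m$, and every other plane projects isomorphically onto each summand. Given isomorphisms $\phi_i:\R^2\to E_i$ and $2\times2$ matrices $T_i$, write
\begin{equation}
\langle T_1,T_2,\dots\rangle=\Big\{\sum_i\phi_i(uT_i):u\text{ a row vector}\Big\}.
\label{eq:bracket}
\end{equation}
The planes $E_1,\dots,E_m$ are $\langle I,0,\dots,0\rangle,\dots,\langle0,\dots,0,I\rangle$. We choose the $\phi_i$, with coefficients in the field generated by $H$, so that
\begin{equation}
E_k=\langle I,-A_{k2},\dots,-A_{km}\rangle,\qquad k>m,
\label{eq:normal}
\end{equation}
with all $A_{kj}$ invertible and $A_{m+1,j}=I$. Put $A=A_{m+2,2}$ if $K\geq4$ and $A'=A_{m+2,3}$ if $K\geq6$. Let $u_k$ be the value of $u$ that gives $h_k$ in this description of $E_k$.

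\smallskip
\noindent\textbf{(R2)} If $K$ is odd, the lines $\ell_{k,S}$ are distinct for each fixed $k$. If $K\geq6$ is even, $I,A,A',AA'$ span the $2\times2$ matrices.

\smallskip
\noindent\textbf{(R3)} If $K=3$, then $h_k\notin E_j$ for $j\neq k$. If $K=4$, no $u_k$ is a left eigenvector of $A$.
\smallskip

For $K\geq5$, regularity involves only the cross gains. It is also generic. To see this, replace the $e_k$ and $h_k$ by $2K$ free vectors. Each condition is Zariski open, is invariant under a change of basis, and can be satisfied. For odd $K$, two distinct hyperplanes $E_S$ meet in codimension two, and a generic $E_k$ meets that intersection only in $0$. For the other parts of (R2) and (R3), the matrices $A,A'$ and the vectors $h_k\in E_k$ can be chosen freely. All the conditions can therefore hold together with independence of the vectors replacing the $e_k$, and a change of basis gives a regular $H$.

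Thus the irregular matrices lie in a proper algebraic set. In particular, all but a fraction $O(1/B)$ of the integer matrices with entries in $[-B,B]$ are regular.

Our schemes forward a syndrome. Call an additive group $L$ of input vectors \emph{decodable} if, for every $k$,
\begin{equation}
x\in L,\quad h_kx=0\quad\Longrightarrow\quad x_k=0.
\label{eq:decodable}
\end{equation}
The sources choose their inputs independently, and the OBRC tells every destination the coset $x+L$. By (\ref{eq:decodable}), this coset and $h_kx$ determine $x_k$. The syndrome that labels the coset is a sum of one term per source, so it is formed over the air and the relay only amplifies. The same idea underlies \cite{km,ng} and the duality between index coding and guessing games \cite{riis}.

\textbf{Proposition 1 (Syndrome forwarding):}
(\emph{i}) If a real subspace $L\subset\C^K$ of real dimension $K$ is decodable and $r\geq K/2$, then
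\[
C_\Sigma(P)\geq(r+K/2)\Lambda-O(1).
\]
(\emph{ii}) Let $L\subset\R^K$ be a decodable, finite-dimensional $\Q$-vector space with $\dim_\Q(h_kL)\leq M$ for all $k$. If $w>0$ satisfies $wM<1$ and $w(KM-\dim_\Q L)<r$, then
\[
D\geq r+w\dim_\Q L.
\]

\emph{Proof:} Appendix A.

\section{Outer Bounds}

The first bound is the benchmark for the rest of the paper.

\textbf{Proposition 2:} Suppose that $H$ satisfies (R1), and also (R2) if $K$ is odd. Then, for all bandwidths,
\begin{equation}
C_\Sigma(P)\leq(r+K/2)\Lambda+O(1).
\label{eq:benchmark}
\end{equation}

\emph{Proof:} Appendix B.

Since $D_{IC}=K/2$ for almost every $H$ \cite{mot}, separable coding is DoF-optimal for almost every $H$. Some hypothesis on $H$ is needed in Proposition 2. If the cross gains equal $1$ and the direct gains equal $2$, forwarding $\sum_jX_j$ gives $K$ DoF with $r=1$.

The main outer bound turns a construction of a row into a loss that does not depend on $r$.

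\textbf{Proposition 3:} Let $K\geq5$ and let $H$ be regular. If some row $h_k$ has a construction of length $s$, then, for all bandwidths,
\begin{equation}
D\leq r+\frac K2-\frac1{4Ks}.
\end{equation}

\emph{Proof:} Appendix B.

The proof uses only two properties of the relayed signals: they are independent of the IC noise given the messages, and they carry at most $r$ DoF about the messages. The bound therefore also holds for a relay that knows every message and broadcasts at rate $r\Lambda$.

\section{Capacity Results}

\subsection{Three and Four Users}

\textbf{Proposition 4:} If $K\in\{3,4\}$, $H$ is regular and $r\geq K/2$, then
\[
C_\Sigma(P)=(r+K/2)\Lambda+O(1).
\]
Gaussian codebooks and an amplify-and-forward relay attain this rate.

\emph{Proof:} Appendix C.

The arithmetic of the gains plays no part here. As an example, take $H=gI+G$, with $g$ real and
\[
G=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.
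\]
Every $2\times2$ minor with complementary row and column sets equals $\pm2$, so (R1) holds. Since $G^2=-3I$, the eigenspace $L$ of $G$ for $\mathrm i\sqrt3$ has real dimension four. On $L$ we have $h_kx=(g+\mathrm i\sqrt3)x_k$, so $L$ is decodable. Propositions 1 and 2 give $D=r+2$ for every $g$ and every $r\geq2$. Separable coding attains less for every rational $g$, and only $r$ for $g=0$.

\subsection{Five or More Users}

For $K\geq5$ and enough relay bandwidth, the obstruction in Proposition 3 is the only one.

\textbf{Proposition 5:} Let $K\geq5$, let $H$ be regular and let $r\geq K/2$. Then $D=r+K/2$ if and only if no row of $H$ is constructible.

\emph{Proof:} Appendix D.

Regular rational matrices always have a constructible row, and the construction is short.

\textbf{Proposition 6:} For each $K\geq5$ there are constants $\gamma_K,\gamma_K'>0$ with the following properties.

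(\emph{i}) Every regular integer matrix with entries in $[-B,B]$, $B\geq2$, satisfies, for all bandwidths,
\begin{equation}
D\leq r+\frac K2-\frac{\gamma_K}{\log B}.
\end{equation}

(\emph{ii}) For all large $B$, some such matrix satisfies $D\geq r+K/2-\gamma_K'/\log B$ for all bandwidths.

\emph{Proof:} Appendix D.

Multiplying $H$ by a common denominator changes neither the planes nor the lines $\R h_k$. Hence, for $K\geq5$ and every $r$, the function $H\mapsto D$ is discontinuous at every regular rational matrix. For $K\in\{3,4\}$ and $r\geq K/2$, it is constant on the regular matrices.

The threshold has a geometric explanation. Three generic planes in $\R^3$, or four in $\R^4$, generate only finitely many subspaces. From $K=5$ on, sums and intersections of the planes can carry out addition and multiplication.

\subsection{Loss of Separable Coding and of DF}

By DF we mean, as in \cite{sse}, that the relay reliably decodes a part $M_k$ of each $W_k$ and transmits a function of the decoded parts.

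\textbf{Proposition 7:}
(\emph{i}) If $K\in\{3,4\}$ and $H$ is regular with nonzero rational entries, then $D>D_{IC}+r$ for every $r>0$.

(\emph{ii}) For every $K\geq5$ there is a regular $H$ with zero diagonal, and hence $D_{IC}=0$, for which $D=r+K/2$ whenever $r\geq K/2$.

(\emph{iii}) If $\eta_{MAC}\leq\eta_{BC}$, then DF attains at most $D_{IC}+r$ DoF, for every $H$.

\emph{Proof:} Appendix E.

By Proposition 2, the loss of $K/2$ DoF in (\emph{ii}) is the largest that separable coding can suffer on a regular channel. By (\emph{iii}), when $\eta_{MAC}\leq\eta_{BC}$, forwarding decoded interference recovers none of the loss in (\emph{i}) or (\emph{ii}).

\section{Variable Bandwidth Allocation}

Suppose that only $\eta=\eta_{MAC}+\eta_{BC}$ is fixed, and that the split may depend on $P$. The remainder in the bound (\ref{eq:relay}) below is uniform over the splits, and $r\leq\eta/2$. The outer bounds therefore hold with $r=\eta/2$, and the equal split gives the inner bounds with the same value. So Propositions 4 and 5 apply as soon as $\eta\geq K$, and the loss in Proposition 6 persists for every $\eta$.

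\section{Concluding Remarks}

On regular channels, non-separable coding can at best restore the $K/2$ DoF that the IC has for almost all gains. With enough relay bandwidth it does so for three and four users. For five or more users it does so exactly when no row is constructible, which excludes all rational gains. We have not determined the exact value of $D$ when a row is constructible, nor the least $r$ that suffices when the bound can be met.

\section*{Appendix}

\subsection*{A. Proof of Proposition 1}

(\emph{i}) Treat two uses of the IC as one complex use. Choose a real-linear map $\sigma:\C^K\to\R^K$ with kernel $L$, and write $\sigma(x)=\sum_k\sigma_k(x_k)$. Source $k$ sends $x_k$ on the IC. It also sends $\sigma_k(x_k)/b_k$, scaled by a constant common to all sources, over $K$ uses of the channel to the relay. The relay forwards a constant multiple of what it receives. The constants are chosen to meet the power constraints.

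Destination $k$ obtains $h_kx$ and $\sigma(x)$ in Gaussian noise of bounded variance. By (\ref{eq:decodable}), $x_k$ vanishes on the common kernel of these two maps, so it is a real-linear function of them. Gaussian codebooks thus give each user the rate $\Lambda-O(1)$. The scheme takes $K/2$ uses of each relay hop per use of the IC. The remaining uses carry an independent message at rate $(r-K/2)\Lambda-O(1)$.

(\emph{ii}) Let $d_k=\dim_\Q(e_kL)$. By (\ref{eq:decodable}), $d_k\leq M$. Fix a $\Q$-basis of each $e_kL$. In these coordinates, $L\subset\prod_ke_kL$ is the kernel of an integer matrix $\sigma$ with
\[
\rho=\textstyle\sum_kd_k-\dim_\Q L
\]
rows, and $w\rho<r$. A \emph{symbol} is a vector $x$ whose coordinates in these bases are independent and uniform on $\{0,\dots,Q-1\}$.

There is an integer $c$, independent of $Q$, with two properties. First, the entries of $\sigma x$, and of each source's contribution to it, are at most $cQ$ in absolute value. Second, given $\sigma x$, the number $h_kx$ has at most $(cQ)^M$ possible values. Indeed, two symbols with the same syndrome differ by an integer point of $L$ with coordinates at most $Q$ in absolute value, and $h_k$ maps the integer points of $L$ linearly into a free abelian group of rank at most $M$. Given $\sigma x$, each of these values determines $x_k$.

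In one use of the IC, send $J=\lfloor w\Lambda/\log(3cQ)\rfloor$ independent symbols as
\[
X_k=\kappa\sum_{j=1}^J\theta_jx_k^{(j)},\qquad\theta_j\in[0,1],
\]
where $\kappa$ is of order $\sqrt P/\log P$ and meets the power constraint. Given the syndromes, there are at most $P^{wM/2}$ candidates for the sequence $(h_kx^{(j)})_j$. A wrong candidate differs from the true one, in some position, by at least a positive constant that does not depend on $P$.

Draw the $\theta_j$ independently and uniformly. The noiseless output of a given wrong candidate then lies within $2\log P$ of the true output with probability $O(P^{-1/2}\log^2P)$. The noise exceeds $\log P$ in magnitude with vanishing probability. Since $wM<1$, the union bound shows that for some choice of the $\theta_j$ all destinations decode with error probability tending to zero as $P\to\infty$.

To deliver the syndromes, each source packs
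\[
J'=\lfloor(\Lambda-2\log\log P)/\log(3cQ)\rfloor
\]
entries of its contribution into one integer, as signed digits in base $3cQ$. It sends this integer multiplied by $(\log P)/b_k$, and the relay repeats its input. The power constraints hold for large $P$. By scaling and rounding, each destination recovers the sum of the integers, and hence $J'$ syndrome entries, with vanishing error probability. A group of $N$ uses of the IC thus needs at most $Nw\rho+2$ uses of each relay hop when $P$ is large.

Regard such a group as one letter of a memoryless channel. Fano's inequality and random coding give user $k$ the rate $(1-o(1))Jd_k\log Q$ per use of the IC. The remaining relay uses carry an independent message. Letting $P\to\infty$, and then $Q,N\to\infty$, gives
\[
D\geq w\textstyle\sum_kd_k+r-w\rho=r+w\dim_\Q L.\qquad\Box
\]

\subsection*{B. Proof of Propositions 2 and 3}

\emph{Step 1: A function on subspaces.} Fix $P$. Take a code with sum-rate $R_\Sigma\geq C_\Sigma(P)-1$ and with error probability so small that Fano's inequality gives $H(W_k|Y_k,Y_{Rk})\leq n$. Put $W=(W_k)_k$ and $V=(Y_{Rk})_k$. Data processing across each hop of the OBRC gives
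\begin{equation}
I(W;V)\leq n(r\Lambda+O(1)).
\label{eq:relay}
\end{equation}

Let $X$ be the $K\times n$ array of IC inputs, and let $\tilde X=X+\tilde Z$, where $\tilde Z$ is a fresh array of independent standard Gaussians. For a subspace $U$ of forms, let $U\tilde X$ denote the values on $\tilde X$ of a basis of $U$. Define
\begin{align*}
F(U)&=\tfrac1nI(X;U\tilde X|V)\\
&=\tfrac1n\big[h(U\tilde X|V)-h(U\tilde Z)\big].
\end{align*}
This does not depend on the basis. It is nondecreasing in $U$, with $F(0)=0$ and $F(U)\leq\Lambda\dim U+O(1)$.

Extend a basis of $U\cap U'$ to bases of $U$ and of $U'$. Their union is a basis of $U+U'$. Submodularity of differential entropy gives
\begin{equation}
F(U+U')+F(U\cap U')\leq F(U)+F(U')+O(1),
\label{eq:submod}
\end{equation}
where the remainder comes from the noise terms and depends only on $U$ and $U'$.

Since $Z_k$ is independent of $(W,V,\tilde Z)$,
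\begin{align}
H(W_k|h_k\tilde X,V)&\leq n+I(W_k;Y_k|h_k\tilde X,V)\notag\\
&\leq n+h(Z_k-h_k\tilde Z)-h(Z_k)\notag\\
&=nO(1).\label{eq:fano}
\end{align}
Moreover, $e_k$ and $h_k$ are linearly independent by (R1), so
\[
I(X;\tilde X_k|h_k\tilde X,V,W_k)\leq h(\tilde Z_k)-h(\tilde Z_k|h_k\tilde Z)=nO(1).
\]
The sum of these two bounds is an upper bound on $I(X;\tilde X_k|h_k\tilde X,V)$. Hence
\begin{equation}
F(E_k)=F(\R h_k)+O(1)\leq\Lambda+O(1).
\label{eq:plane}
\end{equation}
Finally, $H(W)=I(W;V)+I(X;\tilde X|V)+H(W|\tilde X,V)$. With (\ref{eq:relay}) and (\ref{eq:fano}), this gives
\begin{equation}
R_\Sigma\leq r\Lambda+F(\R^K)+O(1).
\label{eq:sum}
\end{equation}

\emph{Step 2: Proposition 2.} If $K=2m$, then $m$ planes span $\R^K$, so $F(\R^K)\leq m\Lambda+O(1)$. If $K=2m+1$, applying (\ref{eq:submod}) to $E_k$ and $E_S$ gives
\begin{equation}
F(\ell_{k,S})\leq(m+1)\Lambda-F(\R^K)+O(1).
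\label{eq:line}
\end{equation}
Take another $m$-set $S'$ with $k\notin S'$. By (R2), $\ell_{k,S}+E_{S'}=\R^K$, so $F(\R^K)\leq F(\ell_{k,S})+m\Lambda+O(1)$. In both cases $F(\R^K)\leq K\Lambda/2+O(1)$, and (\ref{eq:sum}) gives (\ref{eq:benchmark}).

\emph{Step 3: A lower bound on every subspace.} Now let $K\geq5$. All subspaces in the rest of this appendix are defined over the field generated by $H$. There are countably many of them. By a diagonal argument, there is a sequence $P\to\infty$ along which $R_\Sigma/\Lambda\to D$ and each $F(U)/\Lambda$ has a limit $f(U)$. The function $f$ is nondecreasing and submodular, $f(0)=0$, and
\begin{equation}
f(E_k)=f(\R h_k)\leq1.
\label{eq:fplane}
\end{equation}
Write $f(\R^K)=K/2-\epsilon$. Then $\epsilon\geq0$ and $D\leq r+K/2-\epsilon$. We claim that
\begin{equation}
f(U)\geq\tfrac12\dim U-2K\epsilon\quad\text{for every }U.
\label{eq:lower}
\end{equation}

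For odd $K$, (\ref{eq:line}) gives $f(\ell_{k,S})\leq\frac12+\epsilon$. By (R2) these lines span each $E_k$, and hence span $\R^K$. Adding $K-\dim U$ of them to $U$ gives $\R^K$. Therefore
\[
K/2-\epsilon\leq f(U)+(K-\dim U)(\tfrac12+\epsilon),
\]
which implies (\ref{eq:lower}).

For even $K$, we first show that the planes are nearly independent. Let $U\subset E_i$, $i\notin S$ and $|S|\leq m-1$. Enlarge $S$ to a set $S'$ of size $m-1$ that avoids $i$. Submodularity, used twice, gives
\begin{align}
f(U+E_S)-f(E_S)&\geq f(U+E_{S'})-f(E_{S'})\notag\\
&\geq f(U)+f(\R^K)-f(E_i)-f(E_{S'})\notag\\
&\geq f(U)-\epsilon.\label{eq:indep}
\end{align}
The left side is also at most $f(U)$.

Let $\ell\subset\R^2$ be a line, let $2\leq j\leq m<k$, and put $S=\{k\}\cup(\{2,\dots,m\}\setminus\{j\})$. By (\ref{eq:normal}),
\[
\phi_1(\ell)+E_S=\phi_j(\ell A_{kj})+E_S.
\]
So (\ref{eq:indep}) gives
\begin{equation}
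|f(\phi_1(\ell))-f(\phi_j(\ell A_{kj}))|\leq\epsilon.
\label{eq:transport}
\end{equation}
Using this with $k=m+2$ and then with $k=m+1$, we find that $f(\phi_1(\ell A))$ and $f(\phi_1(\ell A'))$ are at most $f(\phi_1(\ell))+2\epsilon$. By (R2), at least one of $\ell A$ and $\ell A'$ differs from $\ell$. Also, $f(E_i)\geq1-\epsilon$ for every $i$, since any $m$ planes span. Thus
\[
1-\epsilon\leq f(E_1)\leq2f(\phi_1(\ell))+2\epsilon.
\]
Together with (\ref{eq:transport}), this shows that $f(U')\geq\frac12\dim U'-3\epsilon$ for every subspace $U'\subset E_i$, $i\leq m$.

For general $U$, put $N_i=E_1+\dots+E_i$ and $N_0=0$. Write $(U\cap N_i)+N_{i-1}=U_i+N_{i-1}$ with $U_i\subset E_i$. Then $\sum_i\dim U_i=\dim U$. Submodularity and (\ref{eq:indep}) give
\begin{align*}
f(U\cap N_i)-f(U\cap N_{i-1})&\geq f(U_i+N_{i-1})-f(N_{i-1})\\
&\geq\tfrac12\dim U_i-4\epsilon.
\end{align*}
Summing over $i\leq m$ proves (\ref{eq:lower}).

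\emph{Step 4: Following a construction.} Put
\[
\psi(U)=f(U)-\tfrac12\dim U+2K\epsilon.
\]
This function is submodular, and it is nonnegative by (\ref{eq:lower}). So both $\psi(U+U')$ and $\psi(U\cap U')$ are at most $\psi(U)+\psi(U')$. Each plane has $\psi(E_j)\leq2K\epsilon$. By induction on the expression, a construction of $h_k$ of length $s$ gives $\psi(\R h_k)\leq2Ks\epsilon$. On the other hand, (\ref{eq:fplane}) gives
\[
\psi(\R h_k)=\psi(E_k)+\tfrac12\geq\tfrac12.
\]
Hence $\epsilon\geq1/(4Ks)$. $\Box$

\subsection*{C. Proof of Proposition 4}

By Propositions 1(\emph{i}) and 2, it suffices to find a decodable $L\subset\C^K$ of real dimension $K$.

For $K=3$, let $p_k$ span $E_i\cap E_j$, where $\{i,j,k\}=\{1,2,3\}$. By (R2), $E_k=\operatorname{span}\{p_i,p_j\}$, so the $p_k$ form a basis. By (R3), $h_k=\alpha p_i+\beta p_j$ with $\alpha\beta\neq0$. Put $\omega=e^{2\pi\mathrm i/3}$ and
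\[
L=\{x:p_kx\in\R\omega^k,\ k=1,2,3\}.
\]
The numbers $\omega^i$ and $\omega^j$ are independent over $\R$. So, on $L$, $h_kx=0$ forces $p_ix=p_jx=0$, and hence $x_k=0$.

For $K=4$, define column vectors $\xi_1,\xi_2\in\C^2$ by $\phi_i(u)x=u\xi_i$. They are coordinates for $x$. Let $z\in\C^2$ be a right eigenvector of $A$, and put
\[
L=\{x:\xi_1,\xi_2\in\C z\}.
\]
The form with parameter $u$ in $E_k$ takes the value $u\zeta_k$, where $\zeta_1,\dots,\zeta_4$ are $\xi_1$, $\xi_2$, $\xi_1-\xi_2$ and $\xi_1-A\xi_2$. On $L$, each $\zeta_k$ is a multiple of $z$. We have $u_kz\neq0$, since otherwise $u_k$ and $u_kA$ would both annihilate $z$ and would be parallel, contrary to (R3). So $h_kx=0$ forces $\zeta_k=0$, and hence $x_k=0$. $\Box$

\subsection*{D. Proof of Propositions 5 and 6}

Let $K\geq5$. Put $t=1$ for odd $K$ and $t=2$ for even $K$, and let $\nu=K/t\geq3$. In Steps 1--3, ``bounded'' and $O(\cdot)$ refer to constants that depend only on $K$.

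\emph{Step 1: A frame.} We find injective linear maps $\phi_1,\dots,\phi_\nu:\R^t\to\R^K$ whose images $\Phi_i$ form a direct sum decomposition of $\R^K$. For a $t\times t$ matrix $T$ and $i\neq j$, put
\[
\Gamma_{ij}(T)=\{\phi_i(u)-\phi_j(uT):u\in\R^t\}.
\]
We require that all $\Phi_i$ and all $\Gamma_{ij}(I)$ have constructions of bounded length. Two identities will be used. In the notation (\ref{eq:bracket}), if $T_i=I$, then
\begin{equation}
\Big(\langle T_1,\dots,T_\nu\rangle+\sum_{l\neq i,j}\Phi_l\Big)\cap(\Phi_i+\Phi_j)=\Gamma_{ij}(-T_j).
\label{eq:project}
\end{equation}
For distinct $i,j,l$,
\begin{equation}
(\Gamma_{ij}(T)+\Gamma_{jl}(T'))\cap(\Phi_i+\Phi_l)=\Gamma_{il}(TT').
\label{eq:product}
\end{equation}
By (\ref{eq:product}) and $\Gamma_{ij}(I)=\Gamma_{ji}(I)$, it suffices to construct $\Gamma_{ij}(I)$ along the edges of a spanning tree on $\{1,\dots,\nu\}$.

For even $K$, use the maps of Section \ref{sec:scenario}. Applying (\ref{eq:project}) to (\ref{eq:normal}) gives every $\Gamma_{1j}(A_{kj})$, and in particular every $\Gamma_{1j}(I)$.

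For odd $K$, choose $K$ independent lines $\Phi_i$ among the $\ell_{k,S}$. Join $i$ and $j$ if some $\ell_{k,S}$ has nonzero components in both $\Phi_i$ and $\Phi_j$. This graph is connected. Otherwise, $\R^K$ would be a direct sum of two proper subspaces, with each $\ell_{k,S}$ in one of them. Each $E_k$ contains $\binom{2m}{m}\geq3$ distinct such lines, so two of them lie in the same summand, and so does $E_k$. One summand would then contain $m+1$ planes, contrary to (R1). For each edge, (\ref{eq:project}) gives some $\Gamma_{ij}(T)$ with $T\neq0$. Rescaling the $\phi_j$ along a spanning tree makes these scalars equal to $1$.

\emph{Step 2: Arithmetic.} Let $\cR$ be the countable set of matrices $T$ for which $\Gamma_{12}(T)$ is constructible, and let $s(T)$ be the least length of such a construction. Using (\ref{eq:product}) with one factor equal to $I$, we can move $T$ between any two ordered pairs of indices, adding a bounded amount to the length. For distinct $i,j,l$, put
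\begin{align*}
\Delta(T)&=(\Gamma_{ij}(T)+\Phi_l)\cap(\Gamma_{il}(I)+\Phi_j)\\
&=\{\phi_i(u)-\phi_j(uT)-\phi_l(u):u\in\R^t\}.
\end{align*}
Then
\begin{align*}
\Gamma_{ij}(T+T')&=(\Delta(T)+\Gamma_{lj}(T'))\cap(\Phi_i+\Phi_j),\\
\Gamma_{lj}(-T)&=(\Delta(T)+\Phi_i)\cap(\Phi_j+\Phi_l),
\end{align*}
and $\Gamma_{ji}(T^{-1})=\Gamma_{ij}(T)$ for invertible $T$. So $\cR$ is a ring that contains $\Q I$ and the inverse of each of its nonsingular elements.

Each operand occurs once in these formulas. Hence $s(T+T')$ and $s(TT')$ are at most $s(T)+s(T')+O(1)$, and negation and inversion add $O(1)$. Horner's rule in base two now gives
\begin{equation}
s\big((p/q)I\big)=O(\log(2+|p|+|q|))
\label{eq:horner}
\end{equation}
for integers $p$ and $q\neq0$.

For odd $K$, the ring $\cR$ is a field. A line $\langle\alpha_1,\dots,\alpha_K\rangle$ with $\alpha_i=1$ equals
\begin{equation}
\bigcap_{j\neq i}\Big(\Gamma_{ij}(-\alpha_j)+\sum_{l\neq i,j}\Phi_l\Big).
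\label{eq:oddline}
\end{equation}
By this and (\ref{eq:project}), the line is constructible exactly when all $\alpha_j\in\cR$.

For even $K$, suppose that $T\in\cR$ is nonzero and $u_kT=0$. Then $\Gamma_{ij}(T)\cap\Phi_i=\phi_i(\R u_k)$. Take $i=k$ if $k\leq m$, and $i=1$ otherwise. For any $j\neq i$ we obtain the construction
\begin{equation}
\R h_k=\Big((\Gamma_{ij}(T)\cap\Phi_i)+\sum_{l\neq i}\Phi_l\Big)\cap E_k.
\label{eq:evenline}
\end{equation}

\emph{Step 3: Proposition 6(i).} Let $H$ have integer entries bounded by $B$. The frame, and the coordinates of $h_1$ in it, can be obtained from $H$ by a bounded number of field operations. They are therefore rational, with numerators and denominators $B^{O(1)}$.

For odd $K$, (\ref{eq:horner}) and (\ref{eq:oddline}) construct $h_1$ with length $O(\log B)$. For even $K$, write $u_1=(\alpha,\beta)$, and let $T$ have first column $(-\beta,\alpha)^{\mathsf T}$ and second column zero. By (R2) and Cramer's rule, $T$ is a combination of $I,A,A',AA'$ with rational coefficients whose numerators and denominators are $B^{O(1)}$. So $s(T)=O(\log B)$, and (\ref{eq:evenline}) constructs $h_1$ with length $O(\log B)$. Proposition 3 completes the proof.

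\emph{Step 4: Proposition 6(ii).} We use a standard digit scheme; compare \cite{eo}. Fix regular integer cross gains, let $a=\max_k\sum_{j\neq k}|h_{kj}|$, and set every direct gain to $B$. Each source sends $\log P$ times an integer whose digits in base $B^2$ lie in $\{0,\dots,Q-1\}$, where $Q=\lfloor B/(4a)\rfloor$.

Each received digit has the form $Bx+y$, where $x$ is the desired digit and $|y|<B/4$. Its magnitude is less than $B^2/2$. So rounding recovers all desired digits, with error probability tending to zero as $P\to\infty$. The power constraint allows $(1-o(1))\Lambda/(2\log B)$ digits. An outer code then gives
\[
D_{IC}\geq\frac{K\log Q}{2\log B}\geq\frac K2-\frac{K\log(8a)}{2\log B}
\]
for large $B$, and separable coding adds $r$.

\emph{Step 5: Proposition 5.} Necessity follows from Proposition 3. Suppose that no row is constructible. Define coordinates $\xi_i\in\R^t$ for $x$ by $\phi_i(u)x=u\xi_i$. We first find a nonzero column vector $v\in\R^t$ such that
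\[
L_\infty=\{x:\xi_i\in\cR v\text{ for all }i\}
\]
is decodable.

For odd $K$, take $v=1$. The plane $E_k$ is spanned by two constructible lines, and so by two forms $p_k,p_k'$ with coordinates in $\cR$. Let $x\in L_\infty$ and $h_kx=0$. If $p_kx$ and $p_k'x$ were not both zero, then $h_k$ would be proportional to $(p_k'x)p_k-(p_kx)p_k'$. This form has coordinates in $\cR$, so $h_k$ would be constructible. Hence all of $E_k$ vanishes at $x$, and $x_k=0$.

For even $K$, (\ref{eq:evenline}) shows that $u_kT\neq0$ for every $k$ and every nonzero $T\in\cR$. Since $\cR$ is countable, we can choose $v$ with $u_kTv\neq0$ for all of them. The matrices describing $E_k$ lie in $\cR$. So, for $x\in L_\infty$, there is a $T\in\cR$ such that the form with parameter $u$ in $E_k$ takes the value $uTv$ at $x$. If $h_kx=0$, then $T=0$, and again $x_k=0$.

It remains to pass to a finite-dimensional subspace, which we do with the monomial construction of \cite{cj,mot,sb}. Let $\mathcal T\subset\cR$ be the finite set consisting of $I$ and the coefficients that describe the planes in the two preceding paragraphs. Let $G_j$ be the $\Q$-span of the vectors $T_1\cdots T_jv$ with all $T_i\in\mathcal T$, and put $g_j=\dim_\Q G_j$.

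The entries of these vectors are integer polynomials of degree at most $j+1$ in a fixed finite set of real numbers. So $g_j$ is positive, nondecreasing and polynomially bounded, and $g_{j+1}/g_j\to1$ along a subsequence. The space $L_j=\{x:\xi_i\in G_j\text{ for all }i\}$ lies in $L_\infty$, so it is decodable. It satisfies
\[
\dim_\Q L_j=\frac Ktg_j,\qquad\dim_\Q(h_kL_j)\leq\frac2tg_{j+1}=:M_j.
\]
Thus $\dim_\Q L_j/M_j\to K/2$ along the subsequence. Fix $\delta\in(0,1)$. Since $r\geq K/2$, Proposition 1(\emph{ii}) applies with $w=(1-\delta)/M_j$ for large $j$ in the subsequence. It gives $D\geq r+(1-\delta)K/2$ in the limit. Let $\delta\to0$ and use Proposition 2. $\Box$

\subsection*{E. Proof of Proposition 7}

(\emph{i}) Run the scheme of Proposition 4 on a fraction $\tau=\min\{1,2r/K\}$ of the IC uses, and code separably over the remaining resources. This gives
\[
D\geq r+\tau K/2+(1-\tau)D_{IC},
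\]
and $D_{IC}<K/2$ by \cite{eo}.

(\emph{ii}) Fix the planes of any regular matrix. Rado's theorem \cite{rado} states that subspaces have linearly independent representatives if any $q$ of them span at least $q$ dimensions, for every $q$. By (R1), this holds for $E_1,\dots,E_K$, even after one $E_k$ is replaced by a line $\ell\subset E_k$. Hence, for vectors $p_j\in E_j$, the condition $\ell\not\subset\operatorname{span}\{p_j:j\neq k\}$ fails only on a null set.

Choose a basis $p_j\in E_j$ that satisfies this condition for every $k$ and each of the countably many constructible lines $\ell\subset E_k$. Let $h_k$ span the line $E_k\cap\operatorname{span}\{p_j:j\neq k\}$. In the basis $(p_j)$, these rows form a regular matrix with zero diagonal and no constructible row. Apply Proposition 5.

(\emph{iii}) Put $\mathbf M=(M_k)_k$. The relay decodes $\mathbf M$, so
\[
\textstyle\sum_kH(M_k)\leq n(\eta_{MAC}\Lambda+O(1)).
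\]
Given $\mathbf M$, a destination can simulate its relay signal, except with vanishing probability. Fano's inequality gives
\[
nR_k\leq H(M_k)+I(X_k;Y_k|\mathbf M)+o(n).
\]
The inputs are independent given $\mathbf M$. So the rates $I(X_k;Y_k|\mathbf M)/n$ are achievable on the IC alone, by treating interference as noise over blocks of length $n$, with $\mathbf M$ as a time-sharing variable. Summing over $k$ proves the claim. $\Box$

\begin{thebibliography}{99}

\bibitem{sse} O. Sahin, O. Simeone and E. Erkip, ``Interference channel with a half-duplex out-of-band relay,'' arXiv:1005.2251, 2010.

\bibitem{ssej} O. Sahin, O. Simeone and E. Erkip, ``Interference channel with an out-of-band relay,'' arXiv:1007.0267, 2010.

\bibitem{ty} Y. Tian and A. Yener, ``Symmetric capacity of the Gaussian interference channel with an out-of-band relay to within 1.15 bits,'' arXiv:1010.6290, 2010.

\bibitem{mot} A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' arXiv:0908.2282, 2009.

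\bibitem{eo} R. Etkin and E. Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695, 2009.

\bibitem{wsv} Y. Wu, S. Shamai and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, 2015.

\bibitem{sb} D. Stotz and H. B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' arXiv:1506.01866, 2015.

\bibitem{gul} R. G\"ul, D. Stotz, S. A. Jafar, H. B\"olcskei and S. Shamai, ``Canonical conditions for $K/2$ degrees of freedom,'' \emph{IEEE Trans. Inf. Theory}, 2022.

\bibitem{nmc} V. Ntranos, M. A. Maddah-Ali and G. Caire, ``Cooperation alignment for distributed interference management,'' arXiv:1510.01367, 2015.

\bibitem{kmk} B. Kananian, M. A. Maddah-Ali and B. H. Khalaj, ``$K$-user interference channel with backhaul cooperation: DoF vs. backhaul load trade-off,'' arXiv:1807.08646, 2018.

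\bibitem{vn} J. von Neumann, \emph{Continuous Geometry}. Princeton University Press, 1960.

\bibitem{ky} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' preprint, 2022.

\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, 1979.

\bibitem{ng} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, 2007.

\bibitem{riis} S. Riis, ``Information flows, graphs and their guessing numbers,'' \emph{Electron. J. Combin.}, 2007.

\bibitem{cj} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, 2008.

\bibitem{rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, 1942.

\end{thebibliography}

\end{document}
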